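\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{parskip,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ber}{\operatorname{Ber}}
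\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\wh}{\widehat}
\newcommand{\Nfix}{N_{\rm fix}}
\newcommand{\Nvar}{N_{\rm var}}
\newcommand{\esc}{\textsc{ESC}}

\title{Minimax Sample Complexity of Distinguishable POMDPs\\
with Multiple Observations in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many observations are needed to learn a partially observable Markov decision process (POMDP) whose emission distributions are pairwise $\alpha$-separated, when each episode yields $k$ observations of every visited latent state. The problem was introduced by Guo et al., who left lower bounds open. For $S$ states, $A$ actions, $O$ observations and accuracy $\eps\le 1/\min\{SA,O\}$, we show under mild non-degeneracy conditions that the minimax sample complexity is
\[
\frac{SO}{\eps^2}+\frac{S^2A}{\alpha^2\eps^2}+\frac{S^2A\sqrt{O}}{\alpha^2\eps^{3/2}},
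\]
up to logarithms and a polynomial in the horizon. The optimal algorithm uses a value of $k$ that is too small to test whether two visits share a latent state. We then allow $k$ to change between episodes. The separation $\alpha$ now disappears from the leading term, which becomes $(S^2A+SO)/\eps^2$ and is again optimal.
\end{abstract}

\section{Introduction}
An agent that sees only noisy signals of its environment can need exponentially many episodes to learn a good policy~\citep{krishnamurthy2016}. Polynomial guarantees for POMDPs therefore rest on assumptions about the emissions~\citep{jin2020,liu2022}, or on feedback that is richer during training than at deployment~\citep{lee2023}.

\citet{guo2024} combine a weak form of each. Their learner sees $k$ independent emissions of every visited latent state, all but one of them after the episode, and pays for each. Their POMDPs are \emph{$\alpha$-distinguishable}: any two states have emission distributions at $\ell_1$ distance at least $\alpha$. Their main algorithm, OST, takes $k$ large enough to run a closeness test between any two visits, which recovers every latent state up to relabeling. Its stated sample complexity is
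\begin{equation}\label{eq:ost}
\tO\Big(\poly(H)\Big(\frac{SO}{\eps^2}+\frac{SA}{\eps^2}\Big(\frac{\sqrt O}{\alpha^2}+\frac{O^{2/3}}{\alpha^{4/3}}\Big)\Big)\Big).
\end{equation}
Here the full price of a closeness test multiplies $1/\eps^2$. We determine how much of this price is necessary, with the following results.

\begin{itemize}[leftmargin=2em]
\item We prove lower bounds in which $S,A,O,\alpha$ and $\eps$ all appear (Section~\ref{sec:mo}). They include a term of order $\eps^{-3/2}$. They also show that \eqref{eq:ost} cannot hold in general as stated, because every learner needs about $S^2A/\eps^2$ episodes.
\item In the feedback model of \citet{guo2024}, we give an algorithm whose value of $k$ depends on $O\eps$ where that of OST depends on $O$ (Section~\ref{sec:fixed}). It matches the lower bound jointly in $S,A,O,\alpha,\eps$ whenever $\eps\le1/\min\{SA,O\}$.
\item If $k$ may change between episodes, we improve on this minimax rate (Section~\ref{sec:var}). The leading term becomes $(S^2A+SO)/\eps^2$, which could not be improved even if the latent states were disclosed for free. The separation enters only through a term proportional to $1/(\alpha^2\eps)$, and such a term is necessary.
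\end{itemize}

\subsection{Related Work}
\paragraph{Sample-efficient learning of POMDPs}
Revealing POMDPs can be learned from ordinary trajectories~\citep{jin2020,liu2022}. \citet{chen2023} prove that this takes $\Omega(SA\sqrt O/(\alpha^2\eps^2))$ episodes for long horizons, where $\alpha$ is the revealing constant. Their instances combine a tree, a combination lock and the perturbations of \citet{paninski2008}. We borrow this architecture, and hide many different emission distributions in the lock.

\paragraph{POMDPs with enhanced feedback}
The closest work is \citet{guo2024}. Besides \eqref{eq:ost}, they obtain $\tO(\poly(H)SA\sqrt O(S^2A+SO)/(\alpha^2\eps^2))$ by maximum likelihood. \citet{lee2023} and \citet{cai2024} study learners that see the latent states during training. From \citet{lee2023} we take the idea of planning with bonuses on latent states, and the instance behind the $SO/\eps^2$ lower bound. Bonuses inversely proportional to visit counts come from reward-free exploration~\citep{menard2021}.

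\paragraph{Distribution testing and clustering}
OST relies on closeness testing~\citep{chan2014}. We rely on the easier task of assigning a sample to one of two distributions known through reference samples. \citet{gerber2024} determined the trade-off between the two sample sizes, and Lemma~\ref{lem:classify} is a version of their upper bound, proved by flattening~\citep{dk2016}. To do without labeled references we combine the agreement principle of co-training~\citep{blum1998,dasgupta2001} with sample compression~\citep{littlestone1986}. \citet{kumar2025} study the exact clustering of distributions into a constant number of groups. For Gaussian mixtures, clustering thresholds are studied by \citet{banks2018} and \citet{even2024}, and our truncated second moment argument is modeled on the former.

\section{Preliminaries}
\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$ and $\|x\|_M=(x^\top Mx)^{1/2}$. The letters $C,c$ denote positive absolute constants that may change from line to line, and numbered constants stay fixed. The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in all parameters. The squared Hellinger distance is $\hel^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

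\paragraph{POMDPs}
A POMDP $P$ has states $[S]$, actions $[A]$, observations $[O]$ and horizon $H$. An episode starts at $s_1\sim d_0$. At step $h$ the agent sees $o_h\sim\bO_h(\cdot|s_h)$, earns $r_h(o_h)\in[0,1]$ and plays $a_h$. If $h<H$, the state then moves to $s_{h+1}\sim\bT_h(\cdot|s_h,a_h)$. A policy $\pi$ chooses $a_h$ from $(o_{1:h},a_{1:h-1})$. We write $P^\pi$ and $\E_P^\pi$ for the law and expectation of the whole trajectory, latent states included.

\begin{definition}[Distinguishable POMDP~\citep{guo2024}]
Let $\alpha\in(0,1]$. We call $P$ $\alpha$-distinguishable if $\|\bO_h(\cdot|s)-\bO_h(\cdot|s')\|_1\ge\alpha$ for every $h$ and all $s\ne s'$.
\end{definition}

\paragraph{Learning goal}
Let $V(\pi)=\E_P^\pi\sum_hr_h(o_h)$ and $V^*=\max_\pi V(\pi)$. The learner knows $S,A,O,H,\alpha$ and the rewards, and seeks an $\eps$-optimal policy, that is, one with $V(\pi)\ge V^*-\eps$. Our algorithms do not need to know $d_0$, and our lower bounds hold when it is known.

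\section{Limits of Learning with Multiple Observations}\label{sec:mo}
In the feedback model of \citet{guo2024}, the learner chooses an integer $k\ge1$. After each episode it receives, for every $h$, another $k-1$ independent draws from $\bO_h(\cdot|s_h)$. We call these draws together with $o_h$ a \emph{batch}. An episode costs $Hk$ samples.

Let $\Nfix$ be the least sample budget with which some learner, using the same $k$ in all episodes, finds an $\eps$-optimal policy with probability at least $3/4$ in every $\alpha$-distinguishable POMDP. Define $\Nvar\le\Nfix$ in the same way for learners that choose $k$ anew before each episode, based on past data.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $L=\lceil\log_2(SAO/(\alpha\eps))\rceil$. There are absolute constants $C_0,c>0$ such that, if
\begin{equation}\label{eq:nondeg}
A\ge2\qquad\text{and}\qquad\min\{S,O,H,1/\alpha,1/\eps\}\ge C_0L,
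\end{equation}
then
\begin{align*}
\Nfix&\ge\frac{c}{L^3}\Big(\frac{SO}{\eps^2}+\frac{S^2A}{\alpha^2\eps^2}\Big(1+\sqrt{O\min\{\eps,1/S\}}\Big)\Big),\\
\Nvar&\ge\frac{c}{L^2}\Big(\frac{S^2A+SO}{\eps^2}+\frac{SA}{\alpha^2\eps}\Big).
\end{align*}
The term $(S^2A+SO)/\eps^2$ remains necessary if the latent states are also disclosed after each episode.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Informally, the square root arises from a conflict between two tasks. Estimating the transitions takes $S^2A/\eps^2$ episodes for any $k$, which favors small batches. The learner must also discover $S$ rare states of total probability $\eps$, hidden behind one of $SA$ state-action pairs. Near the optimal $k$, such a state goes unnoticed until it has been visited about $O/(k^2\alpha^4)$ times, which favors large batches. For $\eps\le1/S$ the two costs balance at $k\approx\sqrt{O\eps}/\alpha^2$.

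\paragraph{Relationship with the stated rate of OST}
Take $A=2$, let $O,H,1/\alpha$ be polylogarithmic in $S$, and let $\eps$ be any inverse polynomial in $S$. Then \eqref{eq:ost} is $\tO(S/\eps^2)$, while Theorem~\ref{thm:lower} gives $\widetilde\Omega(S^2/\eps^2)$. So the factor $SA$ in \eqref{eq:ost}, which is imported from a regret bound of \citet{lee2023}, is too small in general.

\section{Learning with a Fixed Batch Size}\label{sec:fixed}
Batches of size $\sqrt{O\eps}/\alpha^2$ are too small to be compared in pairs. We show that they can still be clustered jointly, with a number of mistakes that grows only logarithmically in the number of episodes $T$. Fix $\delta\in(0,1/2]$, and for large enough constants $C_1,C_2,C_3$, chosen in this order, set
\begin{gather*}
\iota=\log\frac{2SAOHTk}{\delta},\qquad
\nu=\Big\lceil C_1\Big(1+\frac{\iota^3O}{k^2\alpha^4}+\frac{\iota^3O}{k^{3/2}\alpha^2}\Big)\Big\rceil,\qquad
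E=C_2S\nu\iota,\\
K_0=(SA+O/k)\iota,\qquad K=C_3(K_0+AE).
\end{gather*}
Throughout this section $k$ is even and $k\ge C_1\iota/\alpha^2$.

\subsection{Clustering Small Batches}
If the learner had $\nu$ batches from each state, it could classify all the others.

\begin{lemma}[Classification from references]\label{lem:classify}
There is a deterministic rule with the following property. Let $p,q$ be distributions on $[O]$ with $\|p-q\|_1\ge\alpha$. Given $\nu$ batches from $p$, $\nu$ batches from $q$, and $k/2$ observations from one of the two, all independent, the rule names the source of the last sample with error probability at most $e^{-8\iota}$.
\end{lemma}

The learner has no such references, so it tries every choice. Given the batches collected at one step $h$, a \emph{dictionary} $\cR$ is a sequence of at most $S$ lists, each made of $\nu$ of these batches. For a half-batch $x$, apply Lemma~\ref{lem:classify} to every pair of lists, the earlier list first. Let $f_\cR(x)\in[S]$ be the index of the list that wins all its comparisons, or $1$ if there is none.

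The dictionary \emph{labels} each batch by applying $f_\cR$ to its first half. We call the dictionary and its labeling \emph{consistent} if $f_\cR$ takes different values on the two halves of at most $S\nu$ batches. The empty dictionary is always consistent. For labelings $u,v$ let
\[
\err(u|v)=\min_{g:[S]\to[S]}\#\{i:u_i\ne g(v_i)\}.
\]
The procedure \textsc{Cluster} returns a consistent labeling from which all the others are best predicted:
\begin{equation}\label{eq:cluster}
\wh u\in\arg\min_{u\text{ consistent}}\ \max_{v\text{ consistent}}\ \err(v|u).
\end{equation}

\begin{proposition}[Clustering guarantee]\label{prop:cluster}
Suppose $T$ episodes are played in an $\alpha$-distinguishable POMDP, with adaptively chosen policies. With probability at least $1-\delta/2$, the following holds for all $h$ and all $t\le T$. On the first $t$ batches of step $h$, the output of \textsc{Cluster} agrees with the true states, up to a permutation of $[S]$, in all but at most $E$ positions.
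\end{proposition}

The two halves of a batch are independent given the state, so a consistent labeling is nearly a function of the true states. It may still merge states, and \eqref{eq:cluster} prevents this. Both proofs are in Appendix~\ref{app:fixed}.

\subsection{Algorithm and Guarantee}
\paragraph{Algorithm description}
In each iteration, Algorithm~\ref{alg:esc} clusters all past batches again and treats the labels as latent states. It then steers toward labels with small counts. The scale $K$ of the bonus covers both the sampling noise and the $E$ wrong labels.

\begin{algorithm}[t]
\caption{Exploration with Split-batch Clustering (\esc)}\label{alg:esc}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE For each $h$, label the $t-1$ past batches of step $h$ by \textsc{Cluster}. Let $\wh n_h(s)$ and $\wh n_h(s,a)$ count the episodes with label $s$, and with label $s$ and action $a$, at step $h$.
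\STATE Let $\wh P_t$ be the empirical POMDP of the labeled data. Its emissions use all $k$ observations of each batch, and rows without data are uniform.
\STATE Set $b_h^t(s,a)=\min\{1,\,K/\wh n_h(s)+K/(A\,\wh n_h(s,a))\}$ and $W_t=\sum_hb_h^t(s_h,a_h)$.
\STATE Choose $\pi^t$ attaining $U_t=\max_\pi\E^\pi_{\wh P_t}W_t$, and play it with batch size $k$.
\ENDFOR
\STATE Choose $\wh t\in\arg\min_tU_t$. \textbf{Return} $\wh P=\wh P_{\wh t}$ and an optimal policy of $\wh P$.
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantee}
The following result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Learning distinguishable POMDPs by \esc]\label{thm:fixed}
Let $\eps\in(0,1]$. There are choices
\[
k=\widetilde\Theta\Big(\frac{1+\sqrt{O\eps}}{\alpha^2}+\frac{(O\eps)^{2/3}}{\alpha^{4/3}}\Big),\qquad
T=\widetilde\Theta\Big(\frac{H^8(S^2A+SO/k)}{\eps^2}\Big)
\]
such that, in every $\alpha$-distinguishable POMDP, \esc{} returns an $\eps$-optimal policy with probability at least $1-\delta$. The number of samples is
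\[
\tO\Big(\poly(H)\Big(\frac{SO}{\eps^2}+\frac{S^2A}{\alpha^2\eps^2}+\frac{S^2A\sqrt O}{\alpha^2\eps^{3/2}}+\frac{S^2AO^{2/3}}{\alpha^{4/3}\eps^{4/3}}\Big)\Big).
\]
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Assume \eqref{eq:nondeg} and $\eps\le1/\min\{SA,O\}$. Then, up to $\poly(H)$ factors,
\[
\Nfix=\widetilde\Theta\Big(\frac{SO}{\eps^2}+\frac{S^2A}{\alpha^2\eps^2}+\frac{S^2A\sqrt O}{\alpha^2\eps^{3/2}}\Big).
\]
\end{corollary}

We compare with earlier rates, ignoring logarithms and $\poly(H)$. Theorem~\ref{thm:fixed} always improves on the maximum likelihood bound of \citet{guo2024}. Relative to \eqref{eq:ost} with $S^2A$ in place of $SA$, it replaces $O$ by $1+O\eps$ in the terms that involve $\alpha$. It is also at most \eqref{eq:ost} as printed when $O\ge S^2$ and $\eps\le1/S^2$. For $\eps\le1/O$, the terms involving $\alpha$ are then smaller by a factor of at least $\sqrt O/S$.

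\section{Sharper Algorithm: Varying the Batch Size}\label{sec:var}
By Theorem~\ref{thm:lower}, a fixed batch size forces the product $1/(\alpha^2\eps^2)$. Two batch sizes suffice to avoid it.

\paragraph{Algorithm description}
The probability of an observable trajectory $\tau=(o_{1:H},a_{1:H})$ factors as $\pi(\tau)P(\tau)$, where $\pi(\tau)$ is the product of the action probabilities and $P(\tau)$ is a polynomial in the entries of $d_0,\bT_h,\bO_h$. The algorithm has two stages.
\begin{enumerate}[leftmargin=2em]
\item Run \esc{} with $k=\widetilde\Theta(1/\alpha^2)$, for a number of episodes proportional to $1/\eps$. The resulting model $\wh P$ is only about $\sqrt\eps$-accurate, but the first-order expansion of $P(\cdot)$ around it is $\eps$-accurate.
\item Switch to $k=1$. Estimate $P(\cdot)$ by linear regression in the tangent space at $\wh P$, with policies drawn from an optimal design, and return the best policy for the estimate.
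\end{enumerate}
The second stage is a one-step estimator~\citep{vdv1998}. Its design is that of \citet{kiefer1960}, used as in misspecified linear bandits~\citep{lattimore2020}.

\paragraph{Theoretical guarantee}
Appendix~\ref{app:var} specifies the regression and proves the following.

\begin{theorem}[Leading term free of $\alpha$]\label{thm:var}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2]$. In every $\alpha$-distinguishable POMDP, the two-stage algorithm returns an $\eps$-optimal policy with probability at least $1-\delta$. The number of samples is at most
\[
\frac{CH^5(S^2A+SO)\log(2OA/\delta)}{\eps^2}+\tO\Big(\frac{\poly(S,A,O,H)}{\alpha^2\eps}\Big).
\]
\end{theorem}

Under \eqref{eq:nondeg}, Theorem~\ref{thm:lower} shows that the first term is optimal up to logarithms and $\poly(H)$, and that the second has the right dependence on $\alpha$ and $\eps$. Controlling all policies through a confidence ellipsoid would square the dimension $S^2A+SO$. We avoid this loss by a union bound over the $(OA)^H$ trajectories.

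\section{Conclusion}
We found the minimax sample complexity of distinguishable POMDPs with a fixed batch size for $\eps\le1/\min\{SA,O\}$, and its leading term when the batch size may vary. Several questions remain. For larger $\eps$, Theorems~\ref{thm:lower} and~\ref{thm:fixed} need not match. We have not optimized the powers of $H$, or the polynomial in the second term of Theorem~\ref{thm:var}. Finally, our results are statistical: \textsc{Cluster} enumerates dictionaries, whereas OST is efficient given a planning oracle.

\appendix
\section{Technical Lemmas}
We use the standard inequalities $\hel^2\le\KL$ and $\hel^2(p,q)\le\|p-q\|_1\le2\hel(p,q)$. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, every $f\ge0$ satisfies
\begin{equation}\label{eq:change}
\E_pf\le2\E_qf+2\|f\|_\infty\hel^2(p,q).
\end{equation}

\begin{lemma}\label{lem:conc}
For $x>0$, each of the following inequalities holds with probability at least $1-e^{-x}$.
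\begin{enumerate}[label=(\alph*)]
\item For adapted $X_1,\dots,X_n\in[0,1]$ with conditional means $\mu_i$: $\sum X_i\le2\sum\mu_i+x$, and $\sum\mu_i\le2\sum X_i+2x$.
\item For the empirical distribution $\bar p$ of $n$ independent draws from $p$ on $D$ symbols: $\hel^2(\bar p,p)\le(D\log(n+1)+x)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Markov's inequality to the supermartingales $\exp\sum(X_i-(e-1)\mu_i)$ and $\exp\sum((1-1/e)\mu_i-X_i)$. For (b), $\bar p$ takes at most $(n+1)^D$ values, and it takes the value $p'$ with probability at most $e^{-n\KL(p'\|p)}$.
\end{proof}

List the $2H$ \emph{kernels} of a POMDP $P$ in order of use: $(p_1,\dots,p_{2H})=(d_0,\bO_1,\bT_1,\dots,\bO_H)$. Inside an expectation, a kernel is evaluated at the state and action on which it is conditioned.

\begin{lemma}\label{lem:hybrid}
For POMDPs $P,Q$ with kernels $p_j,q_j$ and any policy $\pi$,
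\[
\|P^\pi-Q^\pi\|_1\le\sum_j\E_P^\pi\|p_j-q_j\|_1,\qquad
\hel^2(P^\pi,Q^\pi)\le2H\sum_j\E_P^\pi\hel^2(p_j,q_j).
\]
\end{lemma}
\begin{proof}
Let $Q_j$ take its first $j$ kernels from $P$ and the rest from $Q$. The laws $Q_j^\pi$ and $Q_{j-1}^\pi$ have $\ell_1$ distance $\E_P^\pi\|p_j-q_j\|_1$ and squared Hellinger distance $\E_P^\pi\hel^2(p_j,q_j)$. Apply the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\section{Proofs for Section~\ref{sec:mo}}\label{app:lower}
Assume \eqref{eq:nondeg} with $C_0$ large. Fix a learner that succeeds with probability at least $3/4$ in every $\alpha$-distinguishable POMDP, using at most $N$ samples and at most $T\le N$ episodes. For a fixed batch size, $N\ge HkT$. Put
\[
\gamma=32\eps,\qquad r=\lfloor\log_2A\rfloor,\qquad D=\lfloor O/8\rfloor,\qquad m=2L+10,
\]
and let $S_0=2^b$ be the largest power of two not exceeding $S/(8r)$. Then $S_0\ge\max\{10,S/(16L)\}$. We may assume $T\le2^m/10$, since otherwise $N$ exceeds both bounds of Theorem~\ref{thm:lower}. We identify actions with $\{0,1\}^r$, and treat surplus actions as copies of one of these. Binary choices are made through the first bit of the action.

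Every instance ends in one of two absorbing states, \emph{win} and \emph{lose}, each of which emits its own symbol. The only reward is $1$, for the win symbol at step $H$. We also reserve two disjoint copies of $[D]\times\{\pm1\}$, the \emph{payload} symbols and the \emph{tag} symbols.

By Hoeffding's inequality, $S$ uniform vectors in $\{\pm1\}^D$ have pairwise Hamming distances at least $D/4$ with probability at least $1-S^2e^{-D/8}\ge19/20$. Fix such vectors $v_1,\dots,v_S$. A \emph{tagged} state $s$ emits, with probability $2\alpha$, the tag $(i,v_s(i))$ for a uniform $i$. Otherwise it emits from its payload distribution. Its emission is thus at $\ell_1$ distance at least $\alpha$ from that of any other tagged state, and from that of any state that emits no tags. States that are unused at a step are tagged. So distinguishability needs to be checked only among untagged states.

\subsection{Guessing Games}
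\begin{lemma}\label{lem:guess}
Even if the latent states are disclosed after each episode, $N\ge S_0D/(24\gamma^2)$ and $T\ge S_0^22^r/(24\gamma^2)$.
\end{lemma}
\begin{proof}
We use two families, each indexed by $u\in\{\pm1\}^\cX$ for a set $\cX$ of contexts. All states except win and lose are tagged. Both families start from a uniform $s\in\{0,1\}^b$. It is kept for $b$ steps, whose payloads spell out its bits.

\emph{Family I.} Let $\cX=\{0,1\}^b\times[D]$. The next state is $(s,\sigma)$ for a uniform sign $\sigma$. Its payload is $(i,y)$ with probability $(1+\gamma\sigma yu_{s,i})/(2D)$. The agent then guesses $\sigma$, and wins if it is right.

\emph{Family II.} Let $\cX=\{0,1\}^b\times\{0,1\}^r\times\{0,1\}^b$. The environment draws a uniform secret index $i\in[r]$. In the next $r$ steps the payloads are fresh uniform bits $x_1,\dots,x_r$. The state stores $s$, $i$, the current bit, and $x_i$ once it is drawn, so $4rS_0$ states suffice. Let $a$ be the action at the last of these steps. If $a_i\ne x_i$, the agent loses. Otherwise the state moves to $(j,\sigma)\in\{0,1\}^b\times\{\pm1\}$ with probability $(1+\gamma\sigma u_{s,a,j})/(2S_0)$. It stays there for $b$ steps, whose payloads spell out $j$. At the last of them the agent guesses $\sigma$, and wins if it is right.

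\emph{Step 1: a good policy determines most of $u$.} For a deterministic policy define $\wh u\in\{\pm1\}^\cX$ as follows. In Family I, $\wh u_{s,i}$ is its guess after the tag-free history that shows $s$ and $(i,+1)$. In Family II, if it plays $a=x$ after the tag-free history that shows $(s,x)$, then $\wh u_{s,x,j}$ is its guess after the tag-free continuation that shows $j$. Otherwise $\wh u_{s,x,j}=1$. Let $\phi$ be the fraction of contexts at which $\wh u\ne u$. We claim that
\begin{equation}\label{eq:gap}
V^*-V(\pi)\ge\gamma\phi/4.
\end{equation}
Viewing histories as the states of an MDP, $V^*-V(\pi)$ is the expected sum of the nonnegative gaps $V^*(\text{history})-Q^*(\text{history},a_h)$. No tag appears with probability at least $1-2\alpha(2b+r)\ge1/2$. So each guessing history above has probability at least $1/(4|\cX|)$. At such a history, $\sigma$ equals the corresponding entry of $u$ with posterior probability $(1+\gamma)/2$, and the other guess has gap $\gamma$.

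It remains to treat an action $a\ne x$ in Family II. Let $w_a\ge1/2$ be the optimal winning probability given that $a$ passes the check. The laws of $(j,\sigma)$ under $a$ and $x$ are within total variation $\gamma$, so $w_x\ge w_a-\gamma$. The index $i$ is uniform given a tag-free history. Hence the gap of $a$ is at least $w_x-(1-1/r)w_a\ge1/(2r)-\gamma\ge\gamma$. This history has probability at least $S_0/(2|\cX|)$, which pays for all $S_0$ contexts $(s,x,\cdot)$. This proves \eqref{eq:gap}.

\emph{Step 2: Assouad's argument.} The learner's output is a mixture of deterministic policies. Draw one of them. By \eqref{eq:gap}, $\E\phi\le1/4+4\eps/\gamma=3/8$ for every $u$. Let $\mathbb P_u$ be the law of all data, latent states included, and let $u^\chi$ be $u$ with entry $\chi$ flipped. Let $\kappa$ be the average of $\KL(\mathbb P_u\|\mathbb P_{u^\chi})$ over uniform $u$ and $\chi$. By Pinsker's and Jensen's inequalities, the average of $\E\phi$ over $u$ is at least $(1-\sqrt{\kappa/2})/2$. Thus $\kappa\ge1/8$.

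The divergence between $\Ber(\frac{1+\gamma}2)$ and $\Ber(\frac{1-\gamma}2)$ is at most $3\gamma^2$. In the chain rule for $\sum_\chi\KL(\mathbb P_u\|\mathbb P_{u^\chi})$, each observation therefore contributes at most $3\gamma^2$ in Family I, and each episode contributes at most $3\gamma^2$ in Family II. So $|\cX|/8\le3\gamma^2N$ in the first case, and $|\cX|/8\le3\gamma^2T$ in the second.
\end{proof}

\subsection{From Locks to Testing}
The remaining instances share one form. In the first $b$ steps the agent spells a string $s\in\{0,1\}^b$, moving through tagged states that record its prefixes. It then plays one of the $A$ actions $a$, all now regarded as distinct. We call $(s,a)$ a \emph{door}. At one secret door the episode becomes \emph{alive} with probability $\gamma$. In all other cases it is \emph{dead}.

A lock of $m$ steps follows. An alive episode stays alive as long as the agent's bits follow a secret password in $\{0,1\}^m$, and it wins if it survives all $m$ steps. Every other episode loses. In the lock, a dead episode draws its state independently at each step from a fixed distribution. An alive episode follows a Markov chain on a disjoint set of states. These states are untagged. The alive emissions may depend on a random parameter $u$, and we require that the POMDP be $\alpha$-distinguishable with probability at least $19/20$.

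A \emph{tape} is a sequence of $m$ batches. Let $Q_0$ be its law in a dead episode, and $Q_u$ its law in an episode that stays alive. Under the \emph{null}, tapes are independent draws from $Q_0$. Under the \emph{alternative}, $u$ is drawn once, and tapes are independent draws from $(1-\gamma)Q_0+\gamma Q_u$.

\begin{lemma}\label{lem:lock}
There is a test that reads at most $M=\lceil10T/(S_0A)\rceil$ tapes, with batch sizes chosen as by the learner, and whose rejection probabilities under the null and the alternative differ by at least $2/5$. Under the null it reads at most $N/(S_0A)$ observations in expectation.
\end{lemma}
\begin{proof}
The test draws a uniform door and password, and simulates the learner. Each episode through the secret door consumes a new tape. Its lock batches come from the tape until the agent departs from the password. All other lock batches are generated from the dead distribution. The test stops and rejects the null if
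\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item more than $M$ tapes are needed, or
\item some episode enters the whole password, or
\item the output policy uses the secret door with probability greater than $1/2$.
\end{enumerate}
The probability in (iii) depends only on the known steps before the lock.

Under the alternative, the simulation is exact until it stops. We have $V^*=\gamma$, and a policy that uses the secret door with probability $p$ has value at most $\gamma p$. So every $\eps$-optimal policy triggers (iii), and the test rejects with probability at least $\frac34\cdot\frac{19}{20}\ge0.7$.

Under the null, the simulation is a stopped run in the POMDP where every episode is dead. The full run is independent of the door and the password. So (i), (ii) and (iii) have probabilities at most $T/(MS_0A)$, $T2^{-m}$ and $1/(S_0A)$, each of which is at most $0.1$. The same independence gives the bound on the number of observations read.
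\end{proof}

For a fixed $k$, Lemma~\ref{lem:lock} says that the null and alternative laws of $M$ tapes have total variation distance at least $2/5$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Lemma~\ref{lem:guess} gives the term $(S^2A+SO)/\eps^2$. We obtain the others from three locks.

\paragraph{Step 1: the term $SA/(\alpha^2\eps)$.}
Use one dead state that emits $\Ber(1/2)$ and one alive state that emits $\Ber((1+\alpha)/2)$. By convexity, the divergence from the null to the alternative is at most $\gamma\alpha^2$ per observation of a tape. The chain rule, Pinsker's inequality and Lemma~\ref{lem:lock} give $\gamma\alpha^2N/(S_0A)\ge8/25$. This completes the bound on $\Nvar$. From now on $k$ is fixed.

\paragraph{Step 2: the term $S^2A/(\alpha^2\eps^2)$.}
We match moments, as in lower bounds for mixtures~\citep{rabani2014}. Let $R=2m$, and let state $j\in\{0,\dots,R\}$ emit $\Ber(p_j)$ with $p_j=(1+j\alpha)/2\in[1/2,3/4]$. These states are $\alpha$-separated. At each step, a dead episode draws an even $j$ and an alive episode draws an odd $j$, in both cases with probability $2^{1-R}\binom Rj$.

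Write $B_p=\Ber(p)^{\otimes k}$. Then $B_{p+t}(x)=B_p(x)\prod_i(1+t\xi_i)$, where the $\xi_i=(x_i-p)/(p(1-p))$ are independent and centered under $B_p$. Their variance is at most $16/3$ for $p\in[1/2,3/4]$. Distinct products of the $\xi_i$ are orthogonal, so
\[
\|\partial_p^RB_p\|_1\le R!\binom kR^{1/2}(16/3)^{R/2}\le(16Rk/3)^{R/2}.
\]
An $R$-th finite difference with step $\alpha/2$ is $(\alpha/2)^R$ times an average of $R$-th derivatives. So the total variation distance between a dead and an alive batch is
\[
2^{-R}\Big\|\sum_j(-1)^j\binom RjB_{p_j}\Big\|_1\le(\alpha^2Rk/3)^{R/2}.
\]
If $k\le1/(2R\alpha^2)$, this is at most $2^{-R}$. The two laws of $M\le2^m$ tapes would then be within $mM2^{-R}<2/5$, a contradiction. Hence $k>1/(4m\alpha^2)$, and Lemma~\ref{lem:guess} gives $N\ge kT\ge cS^2A/(L^3\alpha^2\eps^2)$.

\paragraph{Step 3: the term with $\sqrt O$.}
Let $G=\max\{S_0,1/\gamma\}$, so that $\sqrt{O\min\{\eps,1/S\}}\le4\sqrt{D/G}$. If $D<G$, Step 2 already covers this term, so assume $D\ge G$. Put $\beta=2\alpha$, $\kappa=mk$ and $\kappa^*=\sqrt{D/G}/\beta^2$. Since $N\ge\kappa T$, it suffices to prove
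\begin{equation}\label{eq:goal}
\kappa T\ge c\,\kappa^*S_0^2A/\gamma^2.
\end{equation}
For $\kappa>\kappa^*$ this follows from Lemma~\ref{lem:guess}. So let $\rho=\kappa^*/\kappa\ge1$.

The single dead state emits uniformly on $[D]\times\{\pm1\}$. An alive episode draws a uniform state $j\in[S_0]$ and keeps it. State $j$ emits $(i,y)$ with probability $(1+\beta yu_j(i))/(2D)$, where the $u_j\in\{\pm1\}^D$ are independent and uniform. With probability at least $19/20$ their Hamming distances are at least $D/4$, and then all these states are $\alpha$-separated.

We show that $M\le c_0\rho S_0/\gamma^2$ contradicts Lemma~\ref{lem:lock}, for a small absolute constant $c_0$. This gives $T\ge c_0\rho S_0^2A/(20\gamma^2)$, which is \eqref{eq:goal}.

Let $z\in\{0,\dots,S_0\}^M$ list the states of the tapes, with $0$ for dead. Call $z$ \emph{good} if every $j\ge1$ occurs at most $n=\rho/(2\gamma)$ times. Each count is binomial with mean at most $n/6$, so by the Chernoff bound $z$ is good with probability at least $1-S_02^{-n}\ge0.99$. Let $\Lambda_{z,u}$ be the likelihood ratio of the tapes given $(z,u)$, relative to the null. Set $\Lambda=\E_{z,u}[\Lambda_{z,u}\mathbf 1\{z\text{ good}\}]$.

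For good $z,z'$, let $Y_{jj'}=\#\{t:z_t=j,\ z'_t=j'\}$ for $j,j'\in[S_0]$. With $\lambda=\kappa\beta^2/D=1/(\rho\sqrt{DG})$ and $\E_0$ the null expectation,
\[
\E_0[\Lambda_{z,u}\Lambda_{z',u'}]=\prod_{j,j'}\Big(1+\frac{\beta^2\langle u_j,u'_{j'}\rangle}{D}\Big)^{\kappa Y_{jj'}}\le\exp\Big(\lambda\sum_{j,j'}Y_{jj'}\langle u_j,u'_{j'}\rangle\Big).
\]
The average of the right side over independent $u,u'$ is $(\E\exp(\lambda\xi^\top Y\xi'))^D$, for independent uniform sign vectors $\xi,\xi'$. Since $\cosh t\le e^{t^2/2}$, replacing $\xi$ and then $\xi'$ by a standard Gaussian vector can only increase this. The Gaussian expectation is $\det(I-\lambda^2Y^\top Y)^{-1/2}$. The row and column sums of $Y$ are at most $n$, so $\lambda\|Y\|_{\rm op}\le\lambda n\le1/(2\gamma G)\le1/2$. The Gaussian expectation is therefore at most $\exp(\lambda^2\|Y\|_F^2)$. With $n_0=1/(D\lambda^2)=\rho^2G$, we obtain
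\[
\E_0\Lambda^2\le\E_{z,z'}\prod_{j,j'}\exp\big(\min\{Y_{jj'},n\}^2/n_0\big),
\]
where $z,z'$ are now independent and unconditioned.

The $Y_{jj'}$ are multinomial counts. By negative association~\citep{dubhashi1998}, the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the expectations. Each count $X$ is binomial with mean $\mu=M\gamma^2/S_0^2\le c_0\rho/S_0$. Let $\theta=n/n_0=1/(2\gamma\rho G)$, so that $\theta\le1/2$ and $\mu\theta\le c_0$. Using $e^t\le1+te^t$,
\[
\E e^{\min\{X,n\}^2/n_0}\le1+\frac{\E[X^2e^{\theta X}]}{n_0}
\le1+\frac{(\mu e^\theta+\mu^2e^{2\theta})e^{\mu(e^\theta-1)}}{n_0}
\le1+\frac{C(\mu+\mu^2)}{n_0}.
\]
There are $S_0^2$ counts, so $\log\E_0\Lambda^2\le C(c_0\rho S_0+c_0^2\rho^2)/(\rho^2G)\le2Cc_0$. For small $c_0$ this gives $\E_0\Lambda^2\le1.01$. As $\E_0\Lambda\ge0.99$, we get $\E_0|\Lambda-1|\le\sqrt{0.03}$. The total variation distance is then at most $(\sqrt{0.03}+0.01)/2<2/5$, which is the desired contradiction.\qed

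\section{Proofs for Section~\ref{sec:fixed}}\label{app:fixed}
\subsection{Proof of Lemma~\ref{lem:classify}}
We first reach error $1/4$ with $\ell$ test observations and $3m$ references from each of $p$ and $q$, where $m\ge\ell$. Let $\wh x$ be the empirical distribution of the test sample. Let $\wh p_0,\wh p_1,\wh p_2$ and $\wh q_0,\wh q_1,\wh q_2$ be those of disjoint sets of $m$ references. Set
\[
\lambda=\frac1O+\frac{8\log(16O)}m,\qquad w=\frac1{\wh p_0+\wh q_0+\lambda},\qquad
Z=\sum_ow(o)\,(\wh p_1-\wh q_1)(o)\Big(\wh x-\frac{\wh p_2+\wh q_2}2\Big)(o),
\]
and answer $p$ if $Z>0$.

If $p(o)\ge\lambda$, then $\wh p_0(o)\ge p(o)/2$ except with probability $e^{-m\lambda/8}\le1/(16O)$, and likewise for $q$. So with probability at least $7/8$ we have $wp\le2$ and $wq\le2$ everywhere. Condition on such a $w$. Let $\Delta=\sqrt w\,(p-q)$ and $\Gamma=\|\Delta\|_2^2$. Since $\sum_o1/w(o)=2+O\lambda\le3O\lambda$, Cauchy--Schwarz gives $\Gamma\ge\alpha^2/(3O\lambda)$.

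Write $Z=\langle\Delta+\xi,\pm\Delta/2+\zeta\rangle$, where the sign is $+$ if the source is $p$, and $\xi,\zeta$ are independent and centered. The empirical distribution of $m$ draws from $p$ has covariance at most $\operatorname{diag}(p)/m$. Hence $\Cov\xi\preceq(4/m)I$, $\tr\Cov\xi\le2/(m\lambda)$ and $\Cov\zeta\preceq(3/\ell)I$. It follows that $\E Z=\pm\Gamma/2$ and
\[
\operatorname{Var}Z=\Delta^\top(\Cov\zeta+\tfrac14\Cov\xi)\Delta+\tr(\Cov\xi\,\Cov\zeta)\le\frac{4\Gamma}\ell+\frac6{m\ell\lambda}.
\]
By Chebyshev's inequality, the conditional error probability is at most
\[
\frac{48O\lambda}{\ell\alpha^2}+\frac{216O^2\lambda}{m\ell\alpha^4}
\le C\Big(\frac1{\ell\alpha^2}+\frac{O\iota}{m\ell\alpha^4}+\frac{O^2\iota}{m^2\ell\alpha^4}\Big).
\]
This is at most $1/8$ if $\ell\ge C'/\alpha^2$ and $m=\ell+\lceil C'\iota(O/(\ell\alpha^4)+O/(\sqrt\ell\alpha^2))\rceil$, for a large constant $C'$.

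Now let $J$ be the least odd integer above $64\iota$, and take the majority of $J$ independent repetitions with $\ell=\lfloor k/(2J)\rfloor$. By Hoeffding's inequality the error is at most $e^{-J/8}\le e^{-8\iota}$. For large $C_1$ we have $\ell\ge C'/\alpha^2$ and $3mJ\le\nu k$, so there are enough observations.\qed

\subsection{Proof of Proposition~\ref{prop:cluster}}
For each $(h,s)$, draw in advance a \emph{stack} of independent batches, and let the $j$-th visit to $(h,s)$ use the $j$-th batch. This does not change the law of the interaction. At any time, the data of step $h$ consist of an initial segment of each stack. We define two events in terms of the stacks alone, so that adaptivity plays no role.

\emph{Step 1: a good dictionary exists.} Take any $h$ and $s<s'$, and use the first $\nu$ batches of their stacks as references. By Lemma~\ref{lem:classify} and a union bound, with probability at least $1-2HS^2Te^{-8\iota}\ge1-\delta/4$ all these comparisons are correct on both halves of all batches in positions $\nu+1,\dots,T$ of the two stacks.

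Fix $h$ and $t$, and let $z$ be the true labeling. Form a dictionary from the first $\nu$ batches of each state visited at least $\nu$ times, in increasing order of the states. At most $S\nu$ batches are among the first $\nu$ of their stack. Both halves of any other batch are assigned to the list of its true state. So the resulting labeling $u^*$ is consistent, and $\err(z|u^*)\le S\nu$.

\emph{Step 2: consistent labelings are nearly functions of $z$.} Fix $h$, segment lengths in $\{0,\dots,T\}^S$, and the stack positions that make up a dictionary $\cR$. There are at most $H(T+1)^S(S+1)(ST)^{S\nu}$ choices. Condition on the batches in $\cR$, which fixes $f_\cR$. Let $\psi_s$ be the law of $f_\cR$ on a fresh half-batch from $s$. Let $g(s)$ be a mode of $\psi_s$, and put $e_s=1-\psi_s(g(s))$.

Consider a batch of state $s$ outside $\cR$. Its label differs from $g(s)$ with probability $e_s$. Its two halves disagree with probability $1-\sum_y\psi_s(y)^2\ge e_s$. Let $X$ and $X'$ count these two events over all batches of the segments outside $\cR$. These batches are independent, so Lemma~\ref{lem:conc}(a) gives
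\[
X\le2\E X+x\le2\E X'+x\le4X'+5x
\]
with probability at least $1-2e^{-x}$. For $x=CS\nu\iota$, this holds for all choices at once with probability at least $1-\delta/4$. A consistent dictionary has $X'\le S\nu$ and contains at most $S\nu$ batches. So every consistent labeling $v$ satisfies $\err(v|z)\le B:=5S\nu+5x$.

\emph{Step 3: conclusion.} Composing maps shows that $\err(u|w)\le\err(u|v)+\err(v|w)$. Thus $\err(v|u^*)\le B+S\nu$ for every consistent $v$. By \eqref{eq:cluster} the same bound holds with $\wh u$ in place of $u^*$. Taking $v=u^*$ gives
\[
\err(z|\wh u)\le\err(z|u^*)+\err(u^*|\wh u)\le B+2S\nu.
\]
Also $\err(\wh u|z)\le B$. So there are maps $g,g'$ such that $\wh u_i=g(z_i)$ and $z_i=g'(\wh u_i)$ outside a set of at most $2B+2S\nu\le E$ positions. The map $g$ is injective on the states that occur outside this set, and this restriction extends to a permutation of $[S]$.\qed

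\subsection{Proof of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:minimax}}\label{app:main}
For the analysis, rename the labels at each $(t,h)$ by a permutation that best matches the true states of the first $t-1$ episodes. This changes neither $U_t$ nor the law of the observations under $\wh P_t$. A \emph{hybrid} is a POMDP that takes each of its $2H$ kernels from either $P$ or $\wh P$.

\begin{lemma}\label{lem:cover}
Let $b=b^{\wh t}$, $W=W_{\wh t}$ and $\eta=C_4H^5SK\iota/T$, for a large constant $C_4$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $h,s,a$, let $p$ be $\bO_h(\cdot|s)$, or $\bT_h(\cdot|s,a)$, or (if $h=1$) $d_0$. Its estimate $\wh p$ in $\wh P$ satisfies
\[
\hel^2(p,\wh p)\le2b_h(s,a),\qquad\|p-\wh p\|_1\le C\sqrt{K_0b_h(s,a)/K}+2b_h(s,a).
\]
\item For every policy $\pi$ and hybrid $Q$, we have $\E_P^\pi W\le\eta$, $\hel^2(P^\pi,Q^\pi)\le12H\eta$ and $\E_Q^\pi W\le26H^2\eta$.
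\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) for every iteration $t$. Let $n_h(s)$, $n_h(s,a)$ and $\bar p$ be the counts and estimates computed from the true states. Draw the successors of each $(h,s,a)$ in advance, as we did for batches, and apply Lemma~\ref{lem:conc}(b) to all initial segments. With probability at least $1-\delta/4$, the quantity $\hel^2(\bar p,p)$ is always at most $CO\iota/(kn_h(s))$, $CS\iota/n_h(s,a)$ and $CS\iota/(t-1)$ in the three respective cases.

On the event of Proposition~\ref{prop:cluster}, true and estimated counts differ by at most $E$. The vectors of emission counts differ by at most $kE$ in $\ell_1$, those of transition counts by at most $4E$, and those of initial counts by at most $2E$. Nonzero nonnegative vectors satisfy $\big\|x/\|x\|_1-y/\|y\|_1\big\|_1\le2\|x-y\|_1/\|x\|_1$. So, when the counts are positive, $\|\wh p-\bar p\|_1$ is at most $2E/\wh n_h(s)$, $8E/\wh n_h(s,a)$ and $4E/(t-1)$, respectively.

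Claim (a) is trivial if $b_h^t(s,a)=1$. Otherwise both estimated counts exceed $K/A\ge2E$, so the true counts are at least half as large. Since $t-1\ge\wh n_1(s)$, all three cases give
\[
\hel^2(\bar p,p)\le\frac{CK_0}Kb_h^t(s,a),\qquad\|\wh p-\bar p\|_1\le\frac{8AE}Kb_h^t(s,a).
\]
For large $C_3$, claim (a) follows from $\hel^2(p,\wh p)\le2\hel^2(p,\bar p)+2\|\bar p-\wh p\|_1$ and $\|p-\bar p\|_1\le2\hel(p,\bar p)$.

For (b), note that by (a) the squared Hellinger errors of the $2H$ kernels sum to at most $6W_t$ along any trajectory. For a hybrid $Q$ of $P$ and $\wh P_t$, Lemma~\ref{lem:hybrid} and \eqref{eq:change} give
\begin{equation}\label{eq:transfer}
\hel^2(P^\pi,Q^\pi)\le12H\,\E_P^\pi W_t,\qquad\E_Q^\pi W_t\le26H^2\,\E_P^\pi W_t.
\end{equation}
The same holds with $P$ and $\wh P_t$ exchanged. Therefore
\[
\max_\pi\E_P^\pi W\le26H^2U_{\wh t}\le\frac{26H^2}T\sum_tU_t\le\frac{676H^4}T\sum_t\E_P^{\pi^t}W_t.
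\]
The function $W_t$ and the policy $\pi^t$ are determined by the first $t-1$ episodes, latent states included. By Lemma~\ref{lem:conc}(a), with probability at least $1-\delta/4$ the last sum is at most $2\sum_{t,h}b_h^t(s_h^t,a_h^t)+CH\iota$, where $(s_h^t,a_h^t)$ is the pair visited in episode $t$.

A true count that is at least $2E$ is at most twice the estimated count. Hence
\[
b_h^t(s,a)\le\min\{1,2K/n_h(s)\}+\min\{1,2K/(An_h(s,a))\}.
\]
Each true count increases by one at each visit. Summing harmonic series over the $S$ states and $SA$ pairs gives $\sum_{t,h}b_h^t(s_h^t,a_h^t)\le CHSK\iota$. So $\E_P^\pi W\le\eta$, and \eqref{eq:transfer} gives the other two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Lemmas~\ref{lem:hybrid} and~\ref{lem:cover} and Cauchy--Schwarz,
\[
\max_\pi\|P^\pi-\wh P^\pi\|_1\le C\big(\sqrt{HK_0\eta/K}+\eta\big)\le C\Big(\sqrt{\frac{H^6SK_0\iota}T}+\frac{H^5SK\iota}T\Big).
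\]
The suboptimality of an optimal policy of $\wh P$ is at most $H$ times the left side. It is thus at most $\eps$ once
\[
T\ge C\iota^2\Big(\frac{H^8(S^2A+SO/k)}{\eps^2}+\frac{H^6S^2A\nu}\eps\Big).
\]
If $k\ge C_1\iota/\alpha^2+\sqrt{O\eps}/\alpha^2+(O\eps)^{2/3}/\alpha^{4/3}$, then $\nu\le C\iota^3/\eps$, and the first term dominates up to logarithms. Since $\iota$ is logarithmic in $k$ and $T$, both conditions hold for values of the stated orders. The number of samples is $HkT=\tO(H^9(SO+S^2Ak)/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
If $\eps\le1/O$, both bounds reduce to $SO/\eps^2+S^2A/(\alpha^2\eps^2)$. If $\eps\le1/(SA)$, then $\min\{\eps,1/S\}=\eps$ in Theorem~\ref{thm:lower}. The last term of Theorem~\ref{thm:fixed} equals
\[
\Big(\frac{S^2AO}\eps\Big)^{1/3}\Big(\frac{S^2A\sqrt O}{\alpha^2\eps^{3/2}}\Big)^{2/3},
\]
and $S^2AO/\eps\le SO/\eps^2$. So this term is at most the sum of the first and third.
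\end{proof}

\section{Proofs for Section~\ref{sec:var}}\label{app:var}
We prove Theorem~\ref{thm:var}. Let $\bar d=H(S^2A+SO)$. The first stage runs \esc{} with confidence parameter $\delta/2$ and $k=\widetilde\Theta(1/\alpha^2)$, so that $\nu=\tO(O)$ and $K=\tO(SAO)$. We take enough episodes that Lemma~\ref{lem:cover} holds with
\[
\eta\le c\,\eps/(H^5\bar d^{\,3})
\]
for a small constant $c$. This costs $\tO(\poly(H)\bar d^{\,3}S^2AO/(\alpha^2\eps))$ samples. We condition on the first stage and assume the conclusions of the lemma.

Below, $\pi$ ranges over the finitely many deterministic policies, which include an optimal one. For a function $f$ of observable trajectories, define the norm $\|f\|=\max_\pi\sum_\tau\pi(\tau)|f(\tau)|$.

\paragraph{Step 1: linearization.}
We have $P(\tau)=\sum_{s_{1:H}}\prod_{j=1}^{2H}p_j$, where $p_j$ now denotes the entry of the $j$-th kernel used by $(\tau,s_{1:H})$. Let $\cL$ be the space of functions of $\tau$ spanned by the partial derivatives of this polynomial at the kernels of $\wh P$. It does not depend on the names of the labels, so the learner knows it. Its dimension $d$ is at most $\bar d$. It contains $\wh P(\cdot)$, because the polynomial is linear in $d_0$. It therefore contains the first-order expansion
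\[
F(\tau)=\wh P(\tau)+\sum_{s_{1:H}}\sum_j(p_j-\wh p_j)\prod_{l\ne j}\wh p_l.
\]
Telescoping twice gives
\[
P(\tau)-F(\tau)=\sum_{i<j}\sum_{s_{1:H}}(p_i-\wh p_i)(p_j-\wh p_j)\prod_{l<i}p_l\prod_{l>i,\,l\ne j}\wh p_l.
\]
Put $e_j=(\sqrt{p_j}-\sqrt{\wh p_j})^2$. Factoring each difference of squares and applying the AM--GM inequality yields
\[
|p_i-\wh p_i|\,|p_j-\wh p_j|\le e_i(p_j+\wh p_j)+(p_i+\wh p_i)e_j.
\]
Fix $i<j$, multiply by $\pi(\tau)$ and the other kernels, and sum out the variables from last to first. The first term contributes $2\E_P^\pi\hel^2(p_i,\wh p_i)\le4\eta$. The second contributes the expectations of $\hel^2(p_j,\wh p_j)\le2W$ under two hybrids, which total at most $104H^2\eta$. There are at most $2H^2$ pairs, so
\begin{equation}\label{eq:lin}
\|P-F\|\le216H^4\eta.
\end{equation}

\paragraph{Step 2: the design.}
By Auerbach's lemma, $\cL$ has a basis $f_1,\dots,f_d$ with $\|f_j\|=1$ and $\|\theta\|_\infty\le\|\sum_j\theta_jf_j\|$ for all $\theta\in\mathbb R^d$. Define
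\[
g(\tau)=(f_1(\tau),\dots,f_d(\tau))^\top,\qquad q(\tau)=\wh P(\tau)+\frac{\|g(\tau)\|_1}d,\qquad I_\pi=\sum_\tau\pi(\tau)\frac{g(\tau)g(\tau)^\top}{q(\tau)}.
\]
Then $\|q\|\le2$. Where $q=0$ we have $g=0$, and we read $g/q$ as $0$.

Choose a distribution $\mu$ on policies that maximizes $\log\det I$, where $I=\E_{\pi\sim\mu}I_\pi$. This $I$ is invertible, because the $f_j$ are linearly independent and so the uniform distribution on policies gives an invertible matrix. Differentiating in the direction of a point mass gives $\tr(I^{-1}I_\pi)\le d$ for all $\pi$. Let $\ell(\tau)=\|g(\tau)\|_{I^{-1}}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lev}
\|\ell\|\le\max_\pi\sqrt{\|q\|\,\tr(I^{-1}I_\pi)}\le\sqrt{2d}.
\end{equation}
For every $\theta$ we have $\|\theta\|_\infty\le\|\theta^\top g\|\le\|\theta\|_I\|\ell\|$, and hence $|\theta^\top g(\tau)|\le\sqrt{2d}\,\|\theta\|_I\,d\,q(\tau)$. Maximizing over $\theta$ gives
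\begin{equation}\label{eq:bounded}
\ell(\tau)\le Bq(\tau),\qquad B=\sqrt2\,d^{3/2}.
\end{equation}

\paragraph{Step 3: the estimator.}
Play $T_2$ episodes with $k=1$, each with an independent policy drawn from $\mu$. The trajectories are independent with law $\mu(\tau')P(\tau')$, where $\mu(\tau')=\E_{\pi\sim\mu}\pi(\tau')$. For each $\tau$ define
\[
w_\tau(\tau')=g(\tau)^\top I^{-1}g(\tau')/q(\tau').
\]
By \eqref{eq:bounded}, $|w_\tau|\le B\ell(\tau)$. By the definition of $I$,
\[
\sum_{\tau'}\mu(\tau')w_\tau(\tau')f(\tau')=f(\tau)\quad\text{for all }f\in\cL,\qquad
\sum_{\tau'}\mu(\tau')q(\tau')w_\tau(\tau')^2=\ell(\tau)^2.
\]
The first identity with $f=F$ gives $|\E w_\tau-F(\tau)|\le B\ell(\tau)\|P-F\|$. The second, together with $\wh P\le q$, inequality \eqref{eq:change} and Lemma~\ref{lem:cover}(b), gives
\[
\E w_\tau^2\le2\ell(\tau)^2+24HB^2\eta\,\ell(\tau)^2\le3\ell(\tau)^2.
\]
Let $J$ be the least odd integer above $8H\log(2OA/\delta)$. Split the episodes into $J$ equal groups, and let $\widetilde P(\tau)$ be the median of the group averages of $w_\tau$. By Chebyshev's inequality, each average is within $\ell(\tau)\sqrt{12J/T_2}$ of $\E w_\tau$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-J/8}$. A union bound over the $(OA)^H$ trajectories, together with \eqref{eq:lin} and \eqref{eq:lev}, shows that with probability at least $1-\delta/2$,
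\[
\|\widetilde P-P\|\le\sqrt{24dJ/T_2}+216(1+2d^2)H^4\eta.
\]
By the choice of $\eta$, this is at most $\eps/(2H)$ for $T_2=J\lceil C\bar dH^2/\eps^2\rceil$.

The algorithm returns a policy that maximizes $\sum_\tau\pi(\tau)\widetilde P(\tau)\sum_hr_h(o_h)$. For every $\pi$ this objective is within $H\|\widetilde P-P\|\le\eps/2$ of $V(\pi)$, so the output is $\eps$-optimal. The second stage uses $HT_2\le CH^5(S^2A+SO)\log(2OA/\delta)/\eps^2$ samples.\qed

\end{document}
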